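\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={425pt,650pt},centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1.} #2\par}

\begin{document}

\title[How fast Newton's method forgets a training error]
{How Fast Newton's Method Forgets a Training Error for Viscous
Hamilton--Jacobi Equations}
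\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In neural implementations of Newton's method for viscous Hamilton--Jacobi
equations, each linear problem is solved up to a mean-square residual. We
determine the worst-case effect of this error on later iterates. We work on
the torus $\T^n$, $n\ge3$, with possibly nonconvex Hamiltonians for which
$D_pH$, $D^2_{pp}H$, and $p\cdot D_pH-H$ are bounded, as they are after a
cutoff in $p$. After $j$ further steps, a small error of size $r$ leaves a
residual of order $r^{1+2(2^j-1)/n}$, in place of the classical $r^{2^j}$.
We prove upper and lower bounds that are uniform in $n$, $j$, and $r$ and
agree up to a factor $C^{2^j}$. When each step is trained to the $q$th power
of the current residual, $q>1$, and below a fixed small threshold, we find
the exact worst-case R-order of convergence. It equals two if and only if
$q\ge n$. For fixed bounds on the Hamiltonian and on the gradient of the
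solution, the worst-case number of steps to accuracy $\delta$, over all
dimensions, is asymptotic to $(\log\log\frac1\delta)^2/(2\log2\,\log q)$.
Finally, without the bound on $p\cdot D_pH-H$, the number of exact steps
needed to square a small residual can be at least linear in $n$, instead of
logarithmic.
\end{abstract}

\maketitle

\section{Introduction}

Newton's method replaces a viscous Hamilton--Jacobi equation by a sequence
of linear parabolic equations. In control problems it is the same as policy
iteration \cite{PB,GGKTZ}. In high dimension, the linear equations are often
solved by training a neural network on a mean-square residual, and one has
to decide when to stop training. The standard answer is due to Dembo,
Eisenstat, and Steihaug \cite{DES}: quadratic convergence survives if each
linear residual is bounded by the square of the current nonlinear residual.
Further accuracy in the early steps is regarded as wasted \cite{EW}, because
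an error of size $r$ shrinks to about $r^{2^j}$ in $j$ steps.

Let $\T^n=(\R/2\pi\mathbb Z)^n$ carry its normalized measure, and let
$Q_T=\T^n\times(0,T)$. We consider
\begin{equation}\label{eq:HJ}
\begin{cases}
 f[u]:=u_t+H(x,Du)-\Delta u=0\qquad&\text{in }Q_T,\\
 u(x,0)=g(x)&\text{on }\T^n.
\end{cases}
\end{equation}
Gomes, Guo, Kim, Tran, and Zhang \cite{GGKTZ} proved, without convexity of
$H$, that the exact Newton iterates converge geometrically from any
admissible guess, and quadratically from a guess that is close in a Schauder
norm. For trained iterates they gave an a posteriori certificate in
$L^2(Q_T)$, and they ran the method up to dimension $100$. Their certificate
contains no explicit contribution from earlier training errors. Their
experiments nevertheless show that short training of the early corrections
may not be compensated later \cite[\S\S8.7, 8.10]{GGKTZ}. The Schauder
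theory does not address this, since a mean-square loss does not control a
Schauder norm. This suggests the following question.

\begin{prob}[Memory of the iteration]\label{prob}
Suppose that one Newton step for \eqref{eq:HJ} is computed with a residual
of size $r$ in $L^2(Q_T)$. How much of this error can remain $j$ steps
later, and how does the answer depend on $n$?
\end{prob}

The closest earlier work is by Ito, Reisinger, and Zhang \cite{IRZ}. They
proved global superlinear convergence in $H^2$ of inexact neural policy
iteration for elliptic equations in a fixed dimension. Their argument uses
the norm gap provided by the Sobolev embedding, as is usual for Newton
methods in function spaces \cite{Ulbrich,Schiela}. Geometric rates, with
estimates for perturbed iterations, appear in \cite{KSS,YK}, and in
\cite{KKKC} for $L^p$ residuals with $p>n$. Ma, Wang, and Zhang \cite{MWZ}
obtained quadratic convergence of exact policy iteration for
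entropy-regularized problems. For superlinear Hamiltonians, Wang, Li, He,
and Wang \cite{WLHW} showed that a small $L^2$ loss need not imply a small
error in high dimension. That instability is absent in our setting, where
residual and error are comparable uniformly in $n$. We know of no earlier
sharp answer to Problem~\ref{prob}.

We assume that $n\ge3$ and that $Du$, $D_pH$, $D^2_{pp}H$, and
$p\cdot D_pH-H$ are bounded by $M$. The last condition holds after a cutoff
in $p$, and for control problems with bounded running cost. For
$0<r\le r_*:=e^{-4}$ and $j\ge0$, set
\begin{equation}\label{eq:kappa}
 d(r):=\min\Bigl\{n,\log\frac1r\Bigr\},\qquad
 \kappa_j(r):=r^{2/n}\min\Bigl\{1,\sqrt{2^j/d(r)}\Bigr\}.
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the largest residual
that an error of size $r$ can leave after $j$ exact steps lies between
\begin{equation}\label{eq:law}
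 c^{2^j}\,r\,\kappa_j(r)^{2^j-1}
 \qquad\text{and}\qquad
 C^{2^j}\,r\,\kappa_j(r)^{2^j-1},
\end{equation}
where $c$ and $C$ depend only on $M$ and $T$. When every step is inexact,
the upper bounds for the separate errors add up. For fixed $n$ and $j$,
both sides of \eqref{eq:law} are of order $r^{\theta_j}$, where
\begin{equation}\label{eq:theta}
 \theta_j:=1+\frac{2(2^j-1)}n .
\end{equation}
Thus it takes about $\log_2n$ steps to square a small error.

This law determines the effect of stopping rules. Suppose that each linear
residual is at most the $q$th power of the current nonlinear residual,
$q>1$, and lies below a fixed small threshold. By Theorem~\ref{thm:order},
the iteration converges from every initial guess, and its worst-case R-order
is exactly
\begin{equation}\label{eq:omega}
 \omega(n,q):=\inf_{j\ge0}\,(q\theta_j)^{1/(j+1)} .
\end{equation}
This number equals $2$ if and only if $q\ge n$. For the classical choice
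$q=2$, it is approximately $1.82$, $1.47$, and $1.21$ in dimensions $3$,
$10$, and $100$, and it tends to $1$ as $n\to\infty$. The number of steps
needed for accuracy $\delta$ is still bounded independently of $n$.
Theorem~\ref{thm:count} shows that its supremum over all dimensions is
\[
 (1+o(1))\,\frac{(\log\log(1/\delta))^2}{2\log2\,\log q}.
\]
If instead every step is trained to a small multiple of the final tolerance
$\delta$, then $\log_2\log(1/\delta)+C$ steps suffice. The bound on
$p\cdot D_pH-H$ cannot be omitted: without it, fewer than $(n+2)/4$ exact
steps need not square a small residual (Theorem~\ref{thm:nocutoff}).

All of these are worst-case statements about continuous residuals. They
count Newton steps and not training work, and we do not claim that a
particular optimizer produces the extremal errors.

The upper bound has two main ingredients. First, we partition $Q_T$ so that
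the Newton remainder at each point is charged to a single earlier error.
Second, we follow that error through a scale of mixed Lebesgue norms, with a
logarithmic Sobolev inequality in place of the Sobolev embedding. The
semigroup tools are classical \cite{Gross,Wang,BGL}. For the lower bound, we
start from a complex error with only positive frequencies, whose leading
iterates have positive Fourier coefficients up to a common phase. Positivity
on dyadic frequency bands was used in a similar way by Montgomery-Smith
\cite{MS}. We then return to real errors by the two-constants theorem.

Section~\ref{sec:setting} fixes the setting and gives the linear estimates.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of
\eqref{eq:law}. Section~\ref{sec:rules} treats stopping rules, and
Section~\ref{sec:nocutoff} examines the role of the cutoff.

\section{Setting and the Inexact Newton Iteration}\label{sec:setting}

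This section states the hypotheses, defines the training errors, and derives
the error equation on which the later arguments rest.

\subsection{Notation}

Throughout, $n\ge3$, $T\ge1$, and $M\ge1$. Unless stated otherwise, the
positive constants $c,C$ depend only on $M$ and $T$. Constants $C_n$ may
also depend on $n$. Vectors carry the Euclidean norm and $D^2v$ carries the
Hilbert--Schmidt norm. We write $|E|$ for normalized measure, $\|\cdot\|_p$
for the norm of $L^p(\T^n)$, and $\|\cdot\|_{m,p}$ for the norm of
$L^m(0,T;L^p(\T^n))$. We abbreviate $\|\cdot\|:=\|\cdot\|_{2,2}$. Let
\begin{gather*}
 W:=\{v\in L^2(0,T;H^2(\T^n))\cap H^1(0,T;L^2(\T^n)):v(\cdot,0)=0\},\\
 \|v\|_W:=\|Dv\|_{\infty,2}+\|D^2v\|+\|v_t\|.
\end{gather*}
This norm controls the energy norm used in \cite{GGKTZ}.

Since $d(r)\ge3$, we have $\kappa_0(r)=r^{2/n}d(r)^{-1/2}$ and
$\kappa_0\le\kappa_j\le1$. Moreover,
\begin{equation}\label{eq:kappa0}
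 r^{2/3}\bigl(\log\tfrac1r\bigr)^{-1/2}\le\kappa_0(r)
 \le\bigl(\log\tfrac1r\bigr)^{-1/2}.
\end{equation}
When $d(r)=n$, the second inequality follows from $e^{-z}\le1/z$. We put
$\kappa_j(0):=0$.

Let $P_s=e^{s\Delta}$, and define
\[
 S_sw:=(P_s|w|^2)^{1/2},\qquad
 \cJ F(t):=\int_0^ts^{-1/2}S_s[F(t-s)]\,ds .
\]
The maps $S_s$ are sublinear, form a semigroup, and do not increase
$\|\cdot\|_p$ for $p\ge2$. If $\xi$ is a standard Gaussian vector, then
$DP_sw(x)=(2s)^{-1/2}\mathbb E[w(x+\sqrt{2s}\,\xi)\xi]$. The
Cauchy--Schwarz inequality, applied to each directional derivative, gives
\begin{equation}\label{eq:grad}
 |DP_sw|\le(2s)^{-1/2}S_sw .
\end{equation}

\subsection{Assumptions}

\begin{ass}\label{A1}
The Hamiltonian is continuous and is $C^2$ in $p$, with $|D_pH|\le M$ and
$\|D^2_{pp}H\|_{\rm op}\le M$. Problem \eqref{eq:HJ} has a classical
solution $u$ with $|Du|\le M$.
\end{ass}

\begin{ass}\label{A2}
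The function $\Lambda(x,p):=p\cdot D_pH(x,p)-H(x,p)$ satisfies
$|\Lambda|\le M$.
\end{ass}

\begin{rem}
Assumption~\ref{A1} corresponds to the setting of \cite[\S7]{GGKTZ}. There,
$H$ is first modified outside the range of $Du$. If this is done by
multiplying a smooth $H$ by a compactly supported cutoff in $p$, then both
assumptions hold for some $M$. If $H=\inf_a[c(x,a)+p\cdot b(x,a)]$ is
differentiable in $p$ and the infimum is attained, then $-\Lambda$ is the
running cost of a minimizing control. In that case Assumption~\ref{A2}
follows from $|c|\le M$. Uniformity in $n$ always refers to fixed $M$ and
$T$.
\end{rem}

\subsection{The iteration}

\begin{defn}[Training errors]
Let $u^k\in u+W$ for $k\ge0$, and set
$\Lop_kv:=v_t+D_pH(x,Du^k)\cdot Dv-\Delta v$. The training errors and the
residuals of the sequence $(u^k)$ are
\[
 \rho^0:=f[u^0],\qquad
 \rho^{k+1}:=\Lop_k(u^{k+1}-u^k)+f[u^k],\qquad
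 R_k:=\|f[u^k]\|.
\]
The step from $u^k$ to $u^{k+1}$ is exact if $\rho^{k+1}=0$.
\end{defn}

Thus the initial guess counts as the first training error. Our $\rho^{k+1}$
is the linearized residual denoted by $\rho_k$ in \cite{GGKTZ}.

\begin{lem}\label{lem:linear}
Let $b$ be measurable with $|b|\le M$, and let $F\in L^2(Q_T)$. Then
$v_t+b\cdot Dv-\Delta v=F$ has a unique solution $v\in W$, and
\[
 c\|F\|\le\|v\|_W\le C\|F\|,\qquad |Dv|\le C\cJ F\quad\text{a.e.}
\]
\end{lem}

\begin{proof}
Multiply the equation by $-\Delta v$, use $\|\Delta v\|_2=\|D^2v\|_2$, and
apply Gronwall's inequality. This gives $\|v\|_W\le C\|F\|$, and existence
follows by the method of continuity. The reverse inequality is read off from
the equation.

Let $\cJ_m$ be defined like $\cJ$, with the kernel $s^{m/2-1}/\Gamma(m/2)$.
Minkowski's inequality and the semigroup property give
$\cJ_1\cJ_mF\le\cJ_{m+1}F$. By Duhamel's formula and \eqref{eq:grad},
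$|Dv|\le2\cJ_1F+2M\cJ_1|Dv|$. We iterate this inequality. The remainder
$(2M)^m\cJ_m|Dv|$ tends to zero in $L^2(Q_T)$, so
$|Dv|\le\sum_{m\ge1}(2M)^m\cJ_mF\le C\cJ F$.
\end{proof}

Set $v^k:=u^k-u$. By the mean value formula, $v^k$ solves an equation as in
Lemma~\ref{lem:linear} with source $f[u^k]$. Hence
\begin{equation}\label{eq:equiv}
 cR_k\le\|v^k\|_W\le CR_k .
\end{equation}
For $k=0$, denote the operator in this equation by $\Lop_{-1}$, and put
$N^{-1}:=0$. Then, for all $k\ge0$,
\begin{equation}\label{eq:error}
\begin{gathered}
 \Lop_{k-1}v^k=\rho^k+N^{k-1},\\
 N^k:=H(x,Du)-H(x,Du^k)+D_pH(x,Du^k)\cdot Dv^k .
\end{gathered}
\end{equation}
Assumption~\ref{A1} gives
\begin{equation}\label{eq:N1}
 |N^k|\le2M\min\{|Dv^k|,|Dv^k|^2\}.
\end{equation}
We can also write
$N^k=\Lambda(x,Du^k)-\Lambda(x,Du)+[D_pH(x,Du)-D_pH(x,Du^k)]\cdot Du$.
Therefore Assumptions~\ref{A1}--\ref{A2} together give
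\begin{equation}\label{eq:N2}
 |N^k|\le C\min\{1,|Dv^k|^2\}.
\end{equation}

\section{Decay of Training Errors}\label{sec:upper}

We now bound the residual by a sum over all earlier errors. No smallness is
required of the initial guess or of the errors.

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{A1}--\ref{A2}, there are $C\ge1$ and
$\vartheta\in(0,1)$, depending only on $M$ and $T$, with the following
property. For every sequence $(u^k)\subset u+W$ and every $k\ge0$,
\begin{equation}\label{eq:upper}
 R_k\le C\|\rho^k\|
 +C\sum_{j=1}^kr_{k-j}\,\min\{\vartheta,C\kappa_j(r_{k-j})\}^{2^j-1},
\end{equation}
where $r_i:=\min\{\|\rho^i\|,r_*\}$.
\end{thm}

The next two subsections estimate the remainder created by a new error and
its evolution under later steps. The third separates the errors and proves
the theorem.

\subsection{The first remainder}

We need a Faber--Krahn inequality with explicit dependence on $n$. It
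follows from a dimensional logarithmic Sobolev inequality by standard
arguments \cite{BGL}, which we include.

\begin{lem}\label{lem:FK}
Let $0<r\le r_*$ and $r\le\sigma\le r^{1/4}$. If $w\in H^1(\T^n)$ vanishes
outside a set of measure at most $\sigma^2$, then
\[
 \|w\|_2\le C(\sigma/r)^{2/n}\kappa_0(r)\|Dw\|_2 .
\]
\end{lem}

\begin{proof}
Write $\Ent(w^2)=\int w^2\log(w^2/\|w\|_2^2)$. First let $w$ be a function
on the circle with $\|w\|_2=1$, and put $z=\|w'\|_2$. The oscillation of
$w^2$ is at most $2\pi z$. Hence the variance $V$ of $w^2$ satisfies
$V\le\min\{\pi^2z^2,2\pi z\}$, and $(1+V)^2\le1+60z^2$. By Jensen's
inequality and the concavity of the logarithm, for every $\beta\ge1$,
\[
 \Ent(w^2)\le\log(1+V)
 \le\frac{30}\beta\|w'\|_2^2
 +\frac12\Bigl(\log\beta+\frac1\beta-1\Bigr)\|w\|_2^2 .
\]
The outer inequality is homogeneous. By subadditivity of entropy, it holds
on $\T^n$ with $Dw$ in place of $w'$ and $n/2$ in place of $1/2$. For
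$\|w\|_2=1$, the choice $\beta=1+60\|Dw\|_2^2/n$ gives
\[
 \Ent(w^2)\le\frac n2\log\Bigl(1+\frac{60}n\|Dw\|_2^2\Bigr).
\]
The support condition and Jensen's inequality give
$\Ent(w^2)\ge\log\sigma^{-2}$. Thus
\[
 60\|Dw\|_2^2\ge n(\sigma^{-4/n}-1)\ge\sigma^{-4/n}n(1-r^{1/n})
 \ge\tfrac12\sigma^{-4/n}d(r).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:first}
Let $0<r\le r_*$, $A\ge1$, and $\|v\|_W\le Ar$. Then
\[
 \bigl\|\min\{|Dv|,|Dv|^2\}\bigr\|\le CA^2r\,\kappa_0(r).
\]
\end{lem}

\begin{proof}
Replacing $v$ by $v/A$, we may assume that $A=1$. Let $Y=|Dv|$, and let $I$
be the largest integer with $2^Ir\le r^{1/4}$. For $1\le i\le I$, set
$w_i=(Y-2^{-i})_+$. Considering the cases $Y\ge1$,
$2^{1-i}\le Y\le2^{2-i}$ with $2\le i\le I$, and $Y\le2^{1-I}$, we find
\[
 \min\{Y,Y^2\}\le2^{1-I}Y+8\sum_{i=1}^I2^{-i}w_i .
\]
At each time, $|\{w_i>0\}|\le(2^ir)^2$ by Chebyshev's inequality. Also,
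$|Dw_i|\le|D^2v|$. By Lemma~\ref{lem:FK}, the norm of the right-hand side is
at most
\[
 Cr^{7/4}+Cr\kappa_0(r)\sum_{i\ge1}2^{-i(1-2/n)} .
\]
The series is bounded uniformly for $n\ge3$, and $r^{3/4}\le C\kappa_0(r)$
by \eqref{eq:kappa0}.
\end{proof}

\subsection{Propagation of a concentrated source}

Fix $0<r\le r_*$, and write $\ell=r^{2/n}$, $d=d(r)$, and
$\kappa_i=\kappa_i(r)$. Note that $\ell^2=d\kappa_0^2$. For bounded $F$ and
integers $i\ge1$, define
\[
 [F]_i:=\sup\bigl\{r^{-2/p}\kappa_0^{-2/m}\|F\|_{m,p}:
 2\le p\le2^i,\ p\le m<\infty\bigr\}.
\]
These norms compare $F$ with the indicator of a set of spatial measure $r^2$
that lasts for a time $\kappa_0^2$.

\begin{lem}\label{lem:prop}
For every $i\ge1$, we have $[(\cJ F)^2]_i\le C\kappa_i^2\,[F]_{i+1}^2$.
\end{lem}

\begin{proof}
Assume that $[F]_{i+1}=1$. Fix $4\le p\le2^{i+1}$ and $p\le m<\infty$, and
set $A=r^{2/p}\kappa_0^{2/m}$. It suffices to prove
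\begin{equation}\label{eq:prop}
 \|\cJ F\|_{m,p}\le C\kappa_iA .
\end{equation}
We have $\|F\|_{m,p}\le A$, $\|F\|_{m,p/2}\le r^{2/p}A$, and
$\|F\|\le r\kappa_0$. Let $\Theta=(\sqrt T+\sqrt\pi)^2$. We split the
integral defining $\cJ F$ at $s_0=2\Theta\ell^2$.

\step{1}{The range $s\le s_0$.}
Let $0\le z\le d/2$ and $\sigma=re^z$. Then $\sigma\le r^{1/2}$ and
$(\sigma/r)^{2/n}\le e$. For $w\ge0$ and $\alpha=\sigma^{-2}\|w\|_1$, we have
$|\{w>\alpha\}|\le\sigma^2$ and $w^2\le(w-\alpha)_+^2+2\alpha w$.
Lemma~\ref{lem:FK} therefore gives the super-Poincar\'e inequality
\begin{equation}\label{eq:superP}
 \|w\|_2^2\le C\kappa_0^2\|Dw\|_2^2+2\sigma^{-2}\|w\|_1^2 .
\end{equation}
Fix $t$, and let $w_s=(S_sF(t))^{p/2}$. Since $p\ge4$,
\[
 \frac{d}{ds}\|w_s\|_2^2=-4\Bigl(1-\frac2p\Bigr)\|Dw_s\|_2^2
 \le-2\|Dw_s\|_2^2,\qquad
 \|w_s\|_1^2\le\|F(t)\|_{p/2}^p .
\]
Inserting \eqref{eq:superP} and integrating in $s$, we obtain
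\[
 \|S_sF(t)\|_p^p\le e^{-cs/\kappa_0^2}\|F(t)\|_p^p
 +2r^{-2}e^{-2z}\|F(t)\|_{p/2}^p .
\]
For $s\le\ell^2/2$ we may choose $z=s/\kappa_0^2$. Taking $p$th roots and
then the $L^m$ norm in $t$ yields
\[
 \|S_sF\|_{m,p}\le3A\exp\bigl(-cs/(p\kappa_0^2)\bigr).
\]
The left-hand side is nonincreasing in $s$. Hence the estimate holds for all
$s\le s_0$ after $c$ is divided by $4\Theta$. This range contributes to
$\|\cJ F\|_{m,p}$ at most
\[
 3A\int_0^{s_0}s^{-1/2}e^{-cs/(p\kappa_0^2)}\,ds
 \le CA\min\{\ell,\sqrt p\,\kappa_0\}\le C\kappa_iA .
\]

\step{2}{The range $s_0<s\le T$.}
The heat kernel of the circle, relative to normalized measure, is at most
$1+\sqrt{\pi/s}\le(\Theta/s)^{1/2}$. By interpolation,
\[
 \|S_sw\|_p\le(\Theta/s)^\beta\|w\|_2,\qquad
 \beta:=\frac n2\Bigl(\frac12-\frac1p\Bigr)\ge\frac n8 .
\]
Apply Young's inequality in time, with the kernel in $L^\tau$, where
$1/\tau=1/2+1/m$. Since $\beta-1/m\ge1/8$, this range contributes at most
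\[
 8\,\Theta^\beta s_0^{1/m-\beta}\|F\|
 \le C2^{-\beta}\ell^{2/m}\ell^{-2\beta}r\kappa_0 .
\]
Now $\ell^{-2\beta}r=r^{2/p}$ and $\ell^{2/m}=d^{1/m}\kappa_0^{2/m}$. The
last expression is thus at most $C2^{-n/8}n^{1/4}\kappa_0A\le C\kappa_iA$.
This proves \eqref{eq:prop}.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We divide the proof into three steps.

\step{1}{Charging each point to one error.}
By induction on $k$, we construct decompositions
\[
 Dv^k=\sum_{j=0}^kV^k_j,\qquad N^k=\sum_{j=0}^kF^k_j ,
\]
in which the index $j$ refers to the error $\rho^{k-j}$. Set
\[
 V^k_0:=D\Lop_{k-1}^{-1}\rho^k,\qquad
 V^k_j:=D\Lop_{k-1}^{-1}F^{k-1}_{j-1}\quad(1\le j\le k).
\]
These fields sum to $Dv^k$ by \eqref{eq:error}. Since
$\sum_{j\ge0}2^{-j-2}=1/2$, at almost every point some index $j$ satisfies
$|V^k_j|\ge2^{-j-2}|Dv^k|$. Let $E^k_j$ be the set on which $j$ is the
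smallest such index, and put
\[
 F^k_j:=N^k\mathbf 1_{E^k_j},\qquad G^k_j:=\sum_{l=j}^kF^k_l .
\]
By \eqref{eq:N2} and Lemma~\ref{lem:linear},
\begin{equation}\label{eq:F}
 |F^k_0|\le C\min\{1,|V^k_0|^2\},\qquad
 |F^k_j|\le C4^j(\cJ F^{k-1}_{j-1})^2\quad(j\ge1).
\end{equation}
On $\bigcup_{l\ge j}E^k_l$, minimality gives
$\sum_{l<j}|V^k_l|\le|Dv^k|/2$. Hence $|Dv^k|\le2|\sum_{l\ge j}V^k_l|$ on
this set. For $j\ge1$, the last sum equals
$D\Lop_{k-1}^{-1}G^{k-1}_{j-1}$. Consequently,
\begin{equation}\label{eq:G}
 |G^k_0|\le C,\qquad
 |G^k_j|\le C\min\{1,(\cJ G^{k-1}_{j-1})^2\}\quad(j\ge1).
\end{equation}
The constant in \eqref{eq:G} does not grow with $j$.

\step{2}{A bound for errors of any size.}
Let $g_j(t)=\sup_{k\ge j}\|G^k_j(t)\|_\infty$ and
$\gamma_j=\|g_j\|_{L^\infty(0,T)}$. Since $\min\{1,z^2\}\le z$,
\eqref{eq:G} gives both
\[
 g_j(t)\le C\int_0^t(t-s)^{-1/2}g_{j-1}(s)\,ds
 \qquad\text{and}\qquad \gamma_j\le C\gamma_{j-1}^2 .
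\]
The first inequality implies $\gamma_j\le C^{j+1}/\Gamma(1+j/2)$, which
tends to zero. The second then implies $\gamma_j\le Ce^{-c2^j}$.

The sets $E^k_j$ are disjoint, so $|F^k_j|\le|G^k_j|\le\gamma_j$. Estimating
one factor in \eqref{eq:F} in $L^\infty$ and the other in $L^2$, we get
$\|F^k_j\|\le C4^j\gamma_{j-1}\|F^{k-1}_{j-1}\|$. Moreover,
$\|F^i_0\|\le C\min\{1,\|\rho^i\|\}\le Cr_i$. Thus, for some
$\vartheta\in(0,1)$ and all $i\ge0$ and $j\ge1$,
\begin{equation}\label{eq:rough}
 \|F^{i+j-1}_{j-1}\|\le Cr_i\prod_{l=1}^{j-1}\bigl(C4^l\gamma_{l-1}\bigr)
 \le Cr_i\,\vartheta^{2^j-1}.
\end{equation}

\step{3}{A bound for small errors.}
Fix $i\ge0$ and $j\ge1$, and suppose that $0<r:=\|\rho^i\|\le r_*$. By
\eqref{eq:F} and Lemmas~\ref{lem:linear} and~\ref{lem:first}, the function
$F=F^i_0/C$, with $C$ large, satisfies
\[
 |F|\le1,\qquad\|F\|_{\infty,2}\le r,\qquad\|F\|\le r\kappa_0 .
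\]
For $2\le p\le m$, it follows that
$\|F(t)\|_p^m\le r^{2m/p-2}\|F(t)\|_2^2$. Integration in time gives
$[F^i_0]_j\le C$.

For $0\le l\le j-1$, put $\alpha_l=[F^{i+l}_l]_{j-l}$. By \eqref{eq:F} and
Lemma~\ref{lem:prop}, there is $C_0\ge1$ with
$\alpha_l\le C_04^l\kappa_j^2\alpha_{l-1}^2$. The numbers
$\beta_l=C_04^{l+2}\kappa_j^2\alpha_l$ therefore satisfy
$\beta_l\le\beta_{l-1}^2$. Hence
$\kappa_j^2\alpha_{j-1}\le(C\kappa_j)^{2^j}$, and
\begin{equation}\label{eq:fine}
 \|F^{i+j-1}_{j-1}\|\le r\kappa_0\alpha_{j-1}
 \le Cr_i\,(C\kappa_j(r_i))^{2^j-1}.
\end{equation}
If $\rho^i=0$ or $\|\rho^i\|>r_*$, the outer inequality in \eqref{eq:fine}
follows from \eqref{eq:rough}, because $\kappa_j(r_*)\ge c$ by
\eqref{eq:kappa0}.

Finally, \eqref{eq:equiv}, \eqref{eq:error}, and Lemma~\ref{lem:linear} give
$R_k\le C\|\rho^k\|+C\sum_{j=1}^k\|F^{k-1}_{j-1}\|$. Applying
\eqref{eq:rough} and \eqref{eq:fine} with $i=k-j$ proves \eqref{eq:upper}.
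\end{proof}

\begin{cor}\label{cor:upper}
Under Assumptions~\ref{A1}--\ref{A2}, there is $C_n\ge1$ such that
\begin{equation}\label{eq:max}
 R_k\le\max_{0\le j\le k}\bigl(C_n\|\rho^{k-j}\|\bigr)^{\theta_j}.
\end{equation}
Moreover, there is $C_1=C_1(M,T)\ge1$ such that, if $\|\rho^i\|\le\ep$ for
all $i\ge k_0$, then
\begin{equation}\label{eq:floor}
 R_k\le C_1\ep+C_1\vartheta^{2^{k-k_0}}\qquad\text{for all }k\ge k_0 .
\end{equation}
\end{cor}

\begin{proof}
Since $\kappa_j(r)\le r^{2/n}$, the term of index $j\ge0$ in
\eqref{eq:upper} is at most
$2^{-j-1}(2C)^{2^j}\|\rho^{k-j}\|^{\theta_j}$. As $2^j\le n\theta_j/2$,
\eqref{eq:max} holds with $C_n=(2C)^{n/2}$. For \eqref{eq:floor}, bound each
minimum in \eqref{eq:upper} by $\vartheta$ and split the sum at $j=k-k_0$.
\end{proof}

\section{Sharpness of the Decay Rate}\label{sec:lower}

A single Hamiltonian serves for all $n$, $j$, and $r$. By the \emph{model
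problem} we mean \eqref{eq:HJ} with
\[
 H(x,p)=h(p_1),\qquad h(z)=\sqrt{1+z^2}-1,\qquad g=0 .
\]
Here $u=0$ and $\Lambda(z)=1-(1+z^2)^{-1/2}$, so
Assumptions~\ref{A1}--\ref{A2} hold with $M=1$. Since
$h(z)=\max_{|a|\le1}(az+\sqrt{1-a^2}-1)$, the Newton iteration is policy
iteration for a convex control problem.

\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for the
model problem. Let $n\ge3$, $j\ge0$, and $0<r\le r_*$, and let
$I\subset[0,T]$ be an interval of length $\kappa_j(r)^2$. Then there is a
smooth function $w^0$, supported in the interior of $\T^n\times I$, with
\begin{equation}\label{eq:small}
 \|w^0_t-\Delta w^0\|\le r,\qquad\|f[w^0]\|\le r,
\end{equation}
whose $j$th exact Newton iterate $w^j$ satisfies
\begin{equation}\label{eq:lower}
 \sup_{t\in I}\|Dw^j(t)\|_2\ge c^{2^j}r\,\kappa_j(r)^{2^j-1}.
\end{equation}
\end{thm}

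By \eqref{eq:equiv}, the same lower bound holds for $\|f[w^j]\|$, with $c$
depending on $T$. Together with Theorem~\ref{thm:upper}, this gives
\eqref{eq:law}.

\begin{proof}
All constants in this proof are absolute. An exact step from $w$ solves
\begin{equation}\label{eq:modelstep}
 w^+_t+h'(\partial_1w)\,\partial_1w^+-\Delta w^+=\Lambda(\partial_1w),
 \qquad w^+(\cdot,0)=0 .
\end{equation}
If $w$ vanishes up to some time, so does $w^+$. We may therefore assume that
$I$ starts at $0$. Set
\[
 \lambda:=\lceil30/\kappa_j(r)\rceil\le31/\kappa_j(r),\qquad
 t_*:=2\lambda^{-2}.
\]
We work on $[0,4\lambda^{-2}]\subset I$.

\step{1}{A small set that retains heat.}
Let $d=d(r)$, $m=\lceil d\rceil-1$, $\ell_*=r^{2/(m+1)}$, and
$\chi=\min\{1,2^j/d\}$. Then $2\le m\le n-1$. Either $m+1=n$ or
$m+1\ge\log(1/r)$, so $\ell_*\ge e^{-2}r^{2/n}$. Consequently,
\begin{equation}\label{eq:lambda}
 \lambda\ell_*\ge4\chi^{-1/2}.
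\end{equation}
Write $y=(x_2,\dots,x_{m+1})$, and let
$B_R=\{y\in[-\pi,\pi]^m:|y|\le R\}$, viewed as a subset of $\T^m$. By
\eqref{eq:kappa0}, $\lambda r^2\le31r^{4/3}\sqrt{\log(1/r)}<1$. Thus we can
choose $R$ with $|B_R|=\lambda r^2$. The Euclidean unit ball has volume at
most $(2\pi e/m)^{m/2}$, so $|B_R|\le(R^2/m)^{m/2}$. On the other hand,
$\lambda r^2\ge\ell_*^m$ by \eqref{eq:lambda}. Hence $R^2\ge m\ell_*^2$.

Set $a(\cdot,t)=P_t\mathbf 1_{B_R}$. Let $\xi$ be a standard Gaussian vector
in $\R^m$. By symmetry and Markov's inequality, the event
$\{y\cdot\xi\le0,\ |\xi|^2\le2m\}$ has probability at least $1/4$. On this
event, \eqref{eq:lambda} gives
\[
 |y+\sqrt{2t_*}\,\xi|^2\le|y|^2+8m\lambda^{-2}\le|y|^2+\tfrac12\chi R^2 .
\]
Therefore $a(\cdot,t_*)\ge1/4$ on $B_{R'}$, where $R'=R\sqrt{1-\chi/2}$. The
set $B_{R'}$ contains $(R'/R)B_R$, and $m\chi\le2^j$. It follows that
\begin{equation}\label{eq:retain}
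 |\{a(\cdot,t_*)\ge1/4\}|\ge(1-\chi/2)^{m/2}\lambda r^2
 \ge e^{-2^j/2}\lambda r^2 .
\end{equation}

\step{2}{The initial error.}
Fix $\zeta\in C_c^\infty(0,4)$ with $0\le\zeta\le1$ and $\zeta=1$ on
$[1,3]$. Define
\[
 Z_0(x,t):=\zeta(\lambda^2t)\,a(y,t)\,
 \frac1\lambda\sum_{\nu=\lambda}^{2\lambda-1}e^{\mathrm i\nu x_1}.
\]
Then $|Z_0|\le1$ and $\|Z_0(t)\|_2\le r$. For $\ep>0$ and $\phi\in\R$, let
$w^0$ have mean zero in $x_1$ and satisfy
\[
 \partial_1w^0=U_0:=\ep\operatorname{Re}(e^{\mathrm i\phi}Z_0).
\]
Since $a$ solves the heat equation, Parseval's identity gives
$\|(\partial_t-\Delta)w^0(t)\|_2\le C\ep\lambda r$. The time support has
length at most $4\lambda^{-2}$, and $|h(z)|\le|z|$. Thus there is an
absolute $\ep_0\in(0,1/4]$ such that \eqref{eq:small} holds for all
$\ep\le\ep_0$ and all $\phi$.

\step{3}{A quadratic recursion with positive frequencies.}
Let $\cK F(t)=\int_0^t\partial_1P_sF(t-s)\,ds$, and define
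$Z_{l+1}=\frac12\cK(Z_l^2)$. By induction,
\[
 Z_l=\mathrm i^{2^l-1}\sum_{2^l\lambda\le\nu<2^{l+1}\lambda}
 z_{l,\nu}(y,t)e^{\mathrm i\nu x_1}
\]
with $z_{l,\nu}\ge0$, because
\[
 z_{l+1,\nu}(t)=\frac\nu2\int_0^te^{-\nu^2s}
 P_s\Bigl[\sum_{\nu'+\nu''=\nu}z_{l,\nu'}z_{l,\nu''}\Bigr](t-s)\,ds .
\]
The sums $\Sigma_l=\sum_\nu z_{l,\nu}$ therefore satisfy
\begin{equation}\label{eq:Sigma}
 \Sigma_{l+1}(t)\ge2^l\lambda\int_0^te^{-4^{l+2}\lambda^2s}
 P_s[\Sigma_l(t-s)^2]\,ds .
\end{equation}
We claim that
\[
 \Sigma_l\ge\beta_la^{2^l}\quad\text{for }2-2^{-l}\le\lambda^2t\le3,
 \qquad\beta_l:=2^{l+7}\lambda\,(2^7\lambda)^{-2^l}.
\]
For $l=0$ this is an equality. For the induction step, restrict
\eqref{eq:Sigma} to $s\le4^{-l-2}\lambda^{-2}$. Jensen's inequality gives
$P_s[a(t-s)^{2^{l+1}}]\ge a(t)^{2^{l+1}}$. We obtain the claim at level
$l+1$ with the constant $2^{-l-6}\lambda^{-1}\beta_l^2=\beta_{l+1}$.

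The function $Z_j$ has at most $2^j\lambda$ frequencies in $x_1$. By
Parseval's identity, the Cauchy--Schwarz inequality, and \eqref{eq:retain},
\begin{equation}\label{eq:Z}
 \|Z_j(t_*)\|_2\ge(2^j\lambda)^{-1/2}\|\Sigma_j(t_*)\|_2
 \ge2^{-10\cdot2^j}\,r\,\lambda^{1-2^j}.
\end{equation}

\step{4}{Return to the real Newton iteration.}
By \eqref{eq:modelstep}, the functions $U_l=\partial_1w^l$ satisfy
\begin{equation}\label{eq:U}
 U_{l+1}=\cK\bigl(\Lambda(U_l)-h'(U_l)U_{l+1}\bigr).
\end{equation}
We now let $\ep$ in the definition of $U_0$ be complex, with $|\ep|<1/2$. On
the disc $|z|\le1/2$, the functions $h'$ and $\Lambda$ are holomorphic, with
$|h'(z)|\le1$ and $|\Lambda(z)|\le|z|^2$. By \eqref{eq:grad}, on our time
interval $\cK$ has norm at most $3/\lambda\le1/10$ for both
$\|\cdot\|_{\infty,2}$ and $\|\cdot\|_{\infty,\infty}$. Hence \eqref{eq:U} is
solved by a Neumann series, each $U_l$ is holomorphic in $\ep$, and
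\[
 \|U_{l+1}\|_{\infty,p}\le\frac4\lambda\|U_l\|_{\infty,\infty}
 \|U_l\|_{\infty,p},\qquad p\in\{2,\infty\}.
\]
By induction, $|U_l|<1/2$ and
$\|U_l\|_{\infty,2}\le r(4/\lambda)^{2^l-1}|\ep|^{2^l}$. Therefore
\[
 \Psi(\ep):=\ep^{-2^j}r^{-1}\lambda^{2^j-1}U_j(t_*)
\]
extends to a holomorphic $L^2(\T^n)$-valued function on $|\ep|<1/2$, with
$\|\Psi\|_2\le4^{2^j}$.

We have $\Lambda(z)=z^2/2+O(z^4)$ and $h'(0)=0$. Thus the limits
$\widetilde U_l=\lim_{\ep\to0}\ep^{-2^l}U_l$ satisfy
$\widetilde U_{l+1}=\frac12\cK(\widetilde U_l^2)$, with
$\widetilde U_0=\operatorname{Re}(e^{\mathrm i\phi}Z_0)$. It follows that
$\widetilde U_j$ is a trigonometric polynomial in $\phi$ whose coefficient of
$e^{\mathrm i2^j\phi}$ is $2^{-2^j}Z_j$. By \eqref{eq:Z}, we can fix $\phi$
so that $\|\Psi(0)\|_2\ge2^{-11\cdot2^j}$.

Let $\mu\in(0,1)$ be the harmonic measure at $0$ of the slit
$[\ep_0/2,\ep_0]$ in $\{|\ep|<1/2\}\setminus[\ep_0/2,\ep_0]$. It is an
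absolute constant. Since $\log\|\Psi\|_2$ is subharmonic, the two-constants
theorem \cite[\S4.3]{Ransford} gives
\[
 2^{-11\cdot2^j}\le\|\Psi(0)\|_2
 \le\Bigl(\max_{[\ep_0/2,\ep_0]}\|\Psi\|_2\Bigr)^\mu4^{(1-\mu)2^j}.
\]
Hence $\|\Psi(\ep)\|_2\ge c^{2^j}$ for some real $\ep\in[\ep_0/2,\ep_0]$. For
this $\ep$,
\[
 \|\partial_1w^j(t_*)\|_2\ge(c\ep_0/2)^{2^j}r\lambda^{1-2^j}.
\]
Since $\lambda\le31/\kappa_j(r)$, this proves \eqref{eq:lower}.
\end{proof}

\section{Stopping Rules}\label{sec:rules}

We apply the two bounds to rules that tie the training tolerance to the
current residual. We first treat a fixed relative tolerance. We then find
the order of convergence in each dimension, and the number of steps over all
dimensions, for superlinear tolerances.

\subsection{A fixed relative tolerance}

The rule $\|\rho^{k+1}\|\le\eta R_k$ is tested with $\eta=1/2$ in
\cite[\S8.10]{GGKTZ}. When it is met at every step, it has a basin of
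convergence that does not depend on $n$.

\begin{prop}\label{prop:eta}
Let Assumption~\ref{A1} hold, and let $0\le\eta<1$. There is $C$ such that,
if $R_0\le\exp(-C(1-\eta)^{-2})$ and $\|\rho^{k+1}\|\le\eta R_k$ for all
$k$, then $R_{k+1}\le\frac{1+\eta}2R_k$ for all $k$.
\end{prop}

\begin{proof}
Let $v=u^{k+1}-u^k$. Lemma~\ref{lem:linear} gives $\|v\|_W\le CR_k$, and
Taylor's formula gives
$|f[u^{k+1}]-\rho^{k+1}|\le2M\min\{|Dv|,|Dv|^2\}$. If $R_k=0$, then
$R_{k+1}=0$. If $0<R_k\le r_*$, Lemma~\ref{lem:first} and \eqref{eq:kappa0}
yield
\[
 R_{k+1}\le\Bigl(\eta+\frac C{\sqrt{\log(1/R_k)}}\Bigr)R_k .
\]
The claim follows by induction.
\end{proof}

\subsection{The exact order of convergence}

Fix $q>1$. With $C_1$ from \eqref{eq:floor}, fix $\eta_0\in(0,r_*]$ such
that $(2C_1)^{q/(q-1)}\eta_0<1$. This choice is independent of $n$. We
consider the rule
\begin{equation}\label{eq:rule}
 \|\rho^{k+1}\|\le\min\{\eta_0,R_k^q\},\qquad k\ge0 .
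\end{equation}

\begin{thm}[Worst-case order]\label{thm:order}
Let $\omega=\omega(n,q)$ be given by \eqref{eq:omega}.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{A1}--\ref{A2}, every sequence in $u+W$ that
obeys \eqref{eq:rule} satisfies $R_k\le\exp(-a\omega^k)$ for some $a>0$ and
all large $k$.
\item[(ii)] For every $j\ge0$, the model problem has a sequence that obeys
\eqref{eq:rule} and satisfies
$R_k\ge\exp\bigl(-A(q\theta_j)^{k/(j+1)}\bigr)$ for some $A$ and infinitely
many $k$. Hence $\omega$ cannot be increased in {\rm(i)}.
\item[(iii)] We have $1<\omega\le2$, and $\omega=2$ if and only if $q\ge n$.
For fixed $q$,
\[
 \omega(n,q)=1+(1+o(1))\frac{\log2\,\log q}{\log n}
 \qquad\text{as }n\to\infty .
\]
\end{enumerate}
\end{thm}

For (ii), we must insert many errors into one sequence. We place each new
error earlier in time than all previous ones, so that they cannot affect it.

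\begin{lem}\label{lem:chain}
There is $c_1=c_1(T)\in(0,1)$ with the following property. Let
$(j_m,r_m)_{m\ge0}$ be a finite or infinite family, with integers $j_m\ge0$
and $0<r_m\le\eta_0$. Put
\[
 s_m:=c_1^{2^{j_m}}r_m\,\kappa_0(r_m)^{2^{j_m}-1},\qquad
 k_m:=\sum_{i<m}(j_i+1).
\]
If $\sum_m\kappa_{j_m}(r_m)^2\le T$ and $r_{m+1}\le s_m^q$, then the model
problem has a sequence that obeys \eqref{eq:rule} and satisfies
$R_{k_m+j_m}\ge s_m$ for every $m$.
\end{lem}

\begin{proof}
Let $t_0=T$ and $t_{m+1}=t_m-\kappa_{j_m}(r_m)^2$. Let $w_m$ be the function
given by Theorem~\ref{thm:lower} for $j_m$, $r_m$, and $[t_{m+1},t_m]$. Take
$u^0=w_0$. For $k\ge1$, let $u^k$ be the exact Newton update of $u^{k-1}$,
with $w_m$ added if $k=k_m$.

By \eqref{eq:modelstep}, the restriction of an exact update to $[0,t]$
depends only on the restriction of the previous iterate. Thus, for $k<k_m$,
the iterate $u^k$ and its exact update vanish on $[0,t_m]$. It follows that
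$u^{k_m+j_m}$ agrees on $[0,t_m]$ with the $j_m$th exact iterate of $w_m$.
By \eqref{eq:lower} and \eqref{eq:equiv}, $R_{k_m+j_m}\ge s_m$ for a suitable
$c_1$.

For $m\ge1$, the drift of $\Lop_{k_m-1}$ vanishes on the support of $w_m$.
Hence $\rho^{k_m}=(\partial_t-\Delta)w_m$, and
$\|\rho^{k_m}\|\le r_m\le\min\{\eta_0,R_{k_m-1}^q\}$. All other steps are
exact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We begin with (iii). The terms in \eqref{eq:omega} exceed $1$ and tend to
$2$, so $1<\omega\le2$. The number $q\theta_j=\frac qn(n-2+2^{j+1})$ is at
least $2^{j+1}$ for all $j$ exactly when $q\ge n$. For $n\ge q$, the bound
$\theta_j\ge\max\{1,2^{j+1}/n\}$ gives $\log\omega\ge\log q/\log_2n$. The
choice $j=\lfloor\log_2(n/\log n)\rfloor$ gives the reverse inequality up to
a factor $1+o(1)$.

For (i), let $\bar R=\limsup_kR_k$. By \eqref{eq:floor} and \eqref{eq:rule},
$\bar R\le C_1\min\{\eta_0,\bar R^q\}$. The choice of $\eta_0$ forces
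$\bar R=0$. Set $B=(\log C_n)/(\omega-1)$, with $C_n$ from \eqref{eq:max},
and $x_i=-\log(C_n\|\rho^i\|)$. We discard finitely many iterates and regard
the first remaining one as the initial guess, so that $x_0\ge B+1$. Suppose
that $x_i\ge B+\omega^i$ for all $i\le k$. By \eqref{eq:max} and
$q\theta_j\ge\omega^{j+1}$,
\[
 -q\log R_k\ge\min_{0\le j\le k}\omega^{j+1}(B+\omega^{k-j})
 \ge\omega B+\omega^{k+1}.
\]
Then \eqref{eq:rule} gives $x_{k+1}\ge B+\omega^{k+1}$. The displayed
inequality thus holds for every $k$, which proves (i).

For (ii), apply Lemma~\ref{lem:chain} with $j_m=j$. Since
$\kappa_0(r)\ge n^{-1/2}r^{2/n}$, we have $s_m\ge c_2r_m^{\theta_j}$ for some
$c_2=c_2(n,j,T)\in(0,1)$. Set $r_{m+1}=(c_2r_m^{\theta_j})^q$, and take
$r_0\le\eta_0$ so small that $\sum_mr_m^{4/n}\le T$. Then
$\log(1/s_m)\le A(q\theta_j)^m$ for some $A$. Since
$k_m+j\ge m(j+1)$, this proves (ii).
\end{proof}

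\subsection{The number of steps over all dimensions}

Fix $M$, $T$, $q$, and $\eta_0$ as above. Let $K(\delta)$ be the least
integer such that $R_k\le\delta$ for all $k\ge K(\delta)$, in every dimension
$n\ge3$, for every problem satisfying Assumptions~\ref{A1}--\ref{A2}, and for
every sequence in $u+W$ that obeys \eqref{eq:rule}.

\begin{thm}[Worst-case number of steps]\label{thm:count}
As $\delta\to0$,
\[
 K(\delta)=(1+o(1))\,\frac{(\log\log(1/\delta))^2}{2\log2\,\log q}.
\]
If $\delta\le1/e$ and \eqref{eq:rule} is replaced by
$\|\rho^k\|\le\delta/(2C_1)$ for all $k\ge1$, then $R_k\le\delta$ for all
$k\ge\log_2\log(1/\delta)+C$.
\end{thm}

\begin{proof}
The last assertion is \eqref{eq:floor} with $k_0=1$. Write
$L=\log\log(1/\delta)$. In this proof, implied constants may also depend on
$q$ and $\eta_0$.

Define $\ep_0=\eta_0$ and $\ep_{m+1}=(2C_1\ep_m)^q$. With
$C_2=(2C_1)^{q/(q-1)}$, we have $C_2\ep_m=(C_2\eta_0)^{q^m}$. Hence
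$\log(1/\ep_m)$ is comparable to $q^m$. Suppose that $\|\rho^i\|\le\ep_m$ for
all $i\ge i_m$, which is true for $m=0$ with $i_0=1$. By \eqref{eq:floor},
$R_k\le2C_1\ep_m$ for $k\ge i_m+m\log_2q+O(1)$. By \eqref{eq:rule}, we may
then take $i_{m+1}=i_m+m\log_2q+O(1)$. The inequality $2C_1\ep_m\le\delta$
holds for some $m=L/\log q+O(1)$. Summing the increments gives
\[
 K(\delta)\le\frac{L^2}{2\log2\,\log q}+O(L).
\]

For the lower bound, fix $\sigma\in(0,1)$ and a large number $a_0$. Set
\[
 a_m=a_0\bigl(q(1+\sigma)\bigr)^m,\qquad r_m=e^{-a_m},\qquad
 j_m=\lfloor(1-\sigma)\log_2a_m\rfloor
\]
for $0\le m\le m_*$, where $m_*$ is the last index with
$(1+\sigma)a_m<\log(1/\delta)$. Take $n=\lceil\log(1/\delta)\rceil$. Then
$d(r_m)=a_m$, and so
\[
 \kappa_0(r_m)\ge e^{-2}a_m^{-1/2},\qquad
 \kappa_{j_m}(r_m)^2\le a_m^{-\sigma}.
\]
If $a_0$ is large enough, independently of $\delta$, then $r_m\le\eta_0$,
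$\sum_ma_m^{-\sigma}\le T$, and
\[
 \log(1/s_m)\le a_m+a_m^{1-\sigma}(C+\log a_m)\le(1+\sigma)a_m .
\]
Thus $r_{m+1}\le s_m^q$ and $s_{m_*}>\delta$. By Lemma~\ref{lem:chain},
\[
 K(\delta)\ge\sum_{m=0}^{m_*}(j_m+1)
 \ge(1+o(1))\frac{(1-\sigma)L^2}{2\log2\,\log(q(1+\sigma))}.
\]
Letting $\sigma\downarrow0$ completes the proof.
\end{proof}

\section{The Role of the Cutoff}\label{sec:nocutoff}

Under Assumption~\ref{A2}, the remainder is bounded even where the gradient
error is large. Under Assumption~\ref{A1} alone, a tall concentrated error
may lose its height only gradually. The next theorem gives the sharp
exponents for the first $\lfloor(n+2)/4\rfloor$ steps.

\begin{thm}[Slower decay without Assumption~\ref{A2}]\label{thm:nocutoff}
Let $1\le j\le(n+2)/4$, and set $\theta_j^*=(n+2)/(n+2-2j)$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{A1}, exact Newton iterates satisfy
$R_j\le C_nR_0^{\theta_j^*}$.
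\item[(ii)] For every $\theta>\theta_j^*$, there are a smooth convex
Hamiltonian satisfying Assumption~\ref{A1}, with $M=1$ and $u=0$, and a
family of smooth initial guesses whose exact iterates satisfy $R_0\to0$ and
$R_j/R_0^\theta\to\infty$.
\end{enumerate}
\end{thm}

Note that $\theta_j^*<2$ for $j<(n+2)/4$, whereas $\theta_j\ge2$ as soon as
$2^j\ge1+n/2$.

\begin{proof}
For (i), we use the parabolic $L^s$ estimate and the parabolic Sobolev
embedding \cite[Ch.~IV, \S9, and Ch.~II, Lemma~3.3]{LSU}. For $2\le s<n+2$
and $1/s^*=1/s-1/(n+2)$, they show that the solution in
Lemma~\ref{lem:linear} satisfies
\[
 \|Dv\|_{L^{s^*}(Q_T)}\le C(n,s,M,T)\|F\|_{L^s(Q_T)} .
\]
By \eqref{eq:error} and \eqref{eq:N1}, applying this estimate $j$ times gives
$\|Dv^{j-1}\|_{L^s(Q_T)}\le C_nR_0$ for $s=2\theta_j^*$. Since
$1\le\theta_j^*\le2$, \eqref{eq:N1} also gives
$|N^{j-1}|\le2M|Dv^{j-1}|^{\theta_j^*}$. Hence
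$R_j\le C\|N^{j-1}\|\le C_nR_0^{\theta_j^*}$.

For (ii), constants may depend on everything except the scale $\ell$
introduced below. Fix $\gamma\in(0,1)$, and let $H=h(p_1)$, where
\[
 h(0)=h'(0)=0,\qquad h''(z)=a\gamma(1+z^2)^{\gamma/2-1}.
\]
Since $h''$ is integrable, Assumption~\ref{A1} holds with $M=1$ and $u=0$ for
small $a>0$. We have $\Lambda(z)=a((1+z^2)^{\gamma/2}-1)$. In particular,
$A^{-\gamma}\Lambda(Az)\to a|z|^\gamma$ uniformly as $A\to\infty$.

For small $\ell>0$, define $A_0,\dots,A_{j-1}$ by $A_{j-1}=1$ and
$A_{l+1}=\ell A_l^\gamma$. Then $A_0=\ell^{-\beta}$, where
$\beta=\sum_{i=1}^{j-1}\gamma^{-i}$, and $A_l\to\infty$ as $\ell\to0$ for
$l\le j-2$. Fix a nonzero $w^0\in C_c^\infty(\R^n\times(0,1))$, and let $u^0$
be the periodization of $A_0\ell\,w^0(x/\ell,t/\ell^2)$. Then
$R_0\le C\ell^{n/2-\beta}$.

Write the exact iterates as $u^l=A_l\ell\,w^l_\ell(x/\ell,t/\ell^2)$. For
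$l\le j-2$, equation \eqref{eq:modelstep} becomes
\[
 (\partial_t-\Delta)w^{l+1}_\ell
 =A_l^{-\gamma}\Lambda(A_l\partial_1w^l_\ell)
 -\ell\,h'(A_l\partial_1w^l_\ell)\,\partial_1w^{l+1}_\ell .
\]
By Lemma~\ref{lem:linear} and induction, the gradients $Dw^l_\ell$ are
bounded on $\R^n\times[0,1]$, uniformly in $\ell$. By Duhamel's formula and
dominated convergence, they converge pointwise to $Dw^l$, where
\[
 (\partial_t-\Delta)w^{l+1}=a|\partial_1w^l|^\gamma,\qquad
 w^{l+1}(\cdot,0)=0 .
\]
Inductively, $w^l$ is nonzero, and both $w^l$ and $Dw^l$ tend to zero as
$|x|\to\infty$, so that $\partial_1w^l\not\equiv0$. Since $A_{j-1}=1$,
Lemma~\ref{lem:linear}, \eqref{eq:equiv}, and Fatou's lemma give, for small
$\ell$,
\[
 R_j\ge c\|\Lambda(\partial_1u^{j-1})\|\ge c\,\ell^{(n+2)/2}.
\]
As $\gamma\uparrow1$, we have $\beta\to j-1$ and
$(n+2)/(n-2\beta)\to\theta_j^*$. Choosing $\gamma$ close to $1$ and letting
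$\ell\to0$ proves (ii).
\end{proof}

\end{document}
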